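# Exact and Efficient Nonparametric Tests in Linear Model with Autoregressive Errors of Nearly Linear Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear model with AR($p$) errors, we construct a test of a linear hypothesis on the slopes whose size never exceeds the nominal level. This holds for every sample size, all autoregression coefficients (unit and explosive roots included) and every distribution of the i.i.d. innovations. Asymptotically, the same test has the power of the optimal test that knows the coefficients and the innovation density. The power result requires $p\log^3 n=o(n)$, stationary errors with spectrum bounded away from zero and infinity, finite Fisher information, and fourth moments of the innovations and regressors. For a linear trend, no test has both properties if $p$ is proportional to $n$, or if ARMA(1,1) errors are admitted.

## 1. Introduction

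Regression data collected over time usually have correlated errors of unknown distribution. If the errors are autoregressive, one would like a test on the regression that keeps its level for all values of the nuisance parameters and loses no power by not knowing them. The literature provides these two properties separately.

Efficient procedures have been justified asymptotically. Hannan (1963) and Amemiya (1973) attained Gaussian efficiency with an unknown spectrum. Steigerwald (1992) adapted to the innovation density for errors of a fixed order. For a growing order, the classical theory of Berk (1974) requires $p^3=o(n)$.

The nonparametric procedures are asymptotic as well. Hallin and Puri (1994) studied aligned rank tests. Arslan, Güney, Jurečková and Tuaç (2020), whose paper is our starting point, tested the absence of regression with the autoregression rank scores of Koul and Saleh (1995). Jurečková, Koul and Picek (2026) derived related estimators. These works assume stationary errors of a fixed order. The permutation tests of Romano and Tirlea (2024) are asymptotically valid under mixing, but their finite-sample guarantee needs exchangeability. The distinction matters: Preinerstorfer and Pötscher (2016) showed that standard asymptotically valid tests can have size one already under Gaussian AR(1) errors.

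Finite-sample results for autoregressive errors were obtained by Dufour (1990), Dufour and Torrès (2000), and Pötscher and Preinerstorfer (2018), for Gaussian or closely related distributions. The distribution-free tests of Lei and Bickel (2021) and of Wen, Wang and Wang (2022) require exchangeable errors.

In the present paper we show that a single test can have both properties.

- The test is *exact*, meaning that its size is at most the nominal level. No condition is imposed on the roots, the innovation distribution or the nonrandom full-rank design (Theorem 4.1).
- Under the stationarity, moment and information conditions of Section 2, it attains the parametric power bound whenever $p\log^3n=o(n)$. The convergence is uniform over all values of the slopes (Theorem 5.1).
- The range of $p$ cannot be enlarged by more than the logarithmic factor, and a moving average parameter cannot be added (Theorem 6.1).

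We know of no earlier test combining the first two properties, even for $p=1$.

The usual route to an exact test maximizes a p-value over the unknown coefficients, as in Dufour (1990). When $p$ is large, this gives the coefficients enough freedom to imitate the signal. We use a dichotomy instead. If the autoregressive polynomial nearly vanishes on the unit circle, then an observable lag matrix is unlikely to be well conditioned, whatever the innovation distribution. Otherwise, separated blocks of errors lie within an observable, very small distance of i.i.d. blocks, and they can be permuted.

Several ingredients are borrowed. Separating observations to obtain exact tests goes back to Hannan (1955), and block permutations were studied asymptotically by Kirch (2007). We estimate the score function by the criterion of Cox (1985), on a small subsample as in Bickel (1982). The polynomial approximation of an inverse filter is in the spirit of Demko, Moss and Smith (1984).

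## 2. Statement of the model

We observe
$$y_t=\beta_0+\mathbf x_t^\top\boldsymbol\beta+\varepsilon_t,\qquad t=1,\dots,n,\tag{2.1}$$
where
$$\Phi(B)\varepsilon_t=u_t\quad(p<t\le n),\qquad \Phi(\zeta)=1-\varphi_1\zeta-\dots-\varphi_p\zeta^p.\tag{2.2}$$
Here $B$ is the backshift operator, $p\ge1$ is a known upper bound for the order, and the $\varphi_j$ are arbitrary real numbers. The $u_t$ are i.i.d. and independent of $(\varepsilon_1,\dots,\varepsilon_p)$. Both distributions are arbitrary, so an autoregression intercept is covered.

The regressors $\mathbf x_t\in\mathbb R^s$ are nonrandom and, together with the intercept, of full rank. After a reparametrization,
$$\sum_t\mathbf x_t=\mathbf 0,\qquad\sum_t\mathbf x_t\mathbf x_t^\top=\mathbf I_s.\tag{2.3}$$
We put $\mathbf x_t=\mathbf 0$ for $t\notin[1,n]$. Given a subspace $\mathcal L\subset\mathbb R^s$ of codimension $\nu\ge1$ and a level $\tau\in(0,1)$, we test
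$$\mathbf H_0:\ \boldsymbol\beta\in\mathcal L,\quad\text{all other parameters unspecified.}$$
The hypothesis of no regression is $\mathcal L=\{\mathbf 0\}$. Under (2.3), the Pitman alternatives lie at a bounded distance from $\mathcal L$.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the cardinality of a set. Integrals and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ of functions of $\zeta$ refer to the unit circle with normalized arc length. We often use the bound $|a(B)v|\le\|a\|_\infty|v|$. If only some coordinates are kept on the left, only the coordinates of $v$ that enter them are needed on the right. For a polynomial of degree at most $k$, Bernstein's inequality gives
$$|a(\zeta)-a(\omega)|\le k\|a\|_\infty|\zeta-\omega|,\qquad|\zeta|=|\omega|=1.\tag{2.4}$$

The following conditions are needed **only for the power**. In them $s,\nu,K$ and $f$ are fixed, while everything else may depend on $n$.

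**(F)** The innovations have mean zero, variance $\sigma^2$, a finite fourth moment and an absolutely continuous density $f$. The information $\mathcal I=\int\psi_f^2f$ is finite, where $\psi_f=-f'/f$.

**(AR)** The polynomial $\Phi$ has no zeros in $|\zeta|\le1$, and $K^{-1}\le|\Phi|\le K$ on the circle. The errors are the stationary solution of (2.2), with spectral density $g=\sigma^2/|\Phi|^2$.

**(X)** $n\sum_t|\mathbf x_t|^4\le K$.

**(P)** $p\log^3n=o(n)$.

By (X), every index set $T$ satisfies
$$\sum_{t\in T}|\mathbf x_t|^2\le(K|T|/n)^{1/2}.\tag{2.5}$$
Define
$$\mathbf Q=\sum_{t\in\mathbb Z}(\Phi(B)\mathbf x_t)(\Phi(B)\mathbf x_t)^\top,\qquad \eta^2(\boldsymbol\beta)=\mathcal I\min_{\mathbf b\in\mathcal L}(\boldsymbol\beta-\mathbf b)^\top\mathbf Q(\boldsymbol\beta-\mathbf b).$$
The eigenvalues of $\mathbf Q$ lie in $[K^{-2},K^2]$. Let $\Pi(\eta^2)$ be the power of the level $\tau$ chi-square test with $\nu$ degrees of freedom and noncentrality $\eta^2$.

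This is the power bound when $\beta_0$, $\Phi$ and $f$ are known. Indeed, the data are then a function of the independent variables $u_t+\Phi(B)\mathbf x_t^\top\boldsymbol\beta$, $t\in\mathbb Z$. By (2.5), $\max_t|\Phi(B)\mathbf x_t|\to0$, so this larger experiment is locally asymptotically normal with information $\mathcal I\mathbf Q$. Two standard consequences follow (Hájek and Šidák, 1967; Lehmann and Romano, 2005, Chapter 13). Slopes at a bounded distance give contiguous distributions. Moreover, for each $c>0$, the minimum power of any level $\tau$ test over $\{\eta^2(\boldsymbol\beta)=c\}$ is at most $\Pi(c)+o(1)$.

The bound depends on $\Phi$. For a linear trend and AR(1) errors, $\mathbf Q\to(1-\varphi_1)^2$. Theorem 4.1(ii) of Arslan et al. (2020) states a noncentrality that is free of $\Phi$. For normal scores, normal innovations and $0<\varphi_1<1$ it exceeds this bound, so it cannot serve as the benchmark.

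## 3. Permutation tests for $\mathbf H_0$

Let $\ell=\max\{2,\lceil\log(n/(p\log^3n))\rceil\}$, and put
$$q=33\ell p,\qquad N=\lceil200\ell^2\log n\rceil,\qquad m=(N+1)p,$$
$$M=\ell^2,\qquad L=\lfloor n/(\ell+1)^2\rfloor,\qquad n_0=(\ell+1)L,\qquad h=\lfloor n/2\rfloor.$$
The test accepts $\mathbf H_0$ unless
$$L>2m\qquad\text{and}\qquad9(s+13)q\le\tau n.\tag{3.1}$$
Under (P), these inequalities hold for large $n$. We assume them from now on. Minimizers and bases below are selected by fixed measurable rules.

**The lag matrix.** For $\mathbf b\in\mathbb R^s$ and $1\le t\le h$, let
$$z_t(\mathbf b)=y_t-y_{t+h}-(\mathbf x_t-\mathbf x_{t+h})^\top\mathbf b.$$
Let $\mathbf Z(\mathbf b)$ have the entries $z_{t-j}(\mathbf b)$, for $q<t\le h$ and $0\le j\le q$. Let $\lambda_+$ and $\lambda_-$ be the infima over $\mathbf b\in\mathbb R^s$ of its largest and smallest singular value, respectively. Define the event
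$$\mathcal E=\{\lambda_+<\ell\lambda_-\}.$$

**The training sample.** Let $\hat\varepsilon_t$ be the least squares residuals of (2.1), fitted to $t\le n_0$ and extended by zeros. Let $\hat\Phi$ be the Yule–Walker polynomial. It minimizes $\sum_{t\in\mathbb Z}(\Psi(B)\hat\varepsilon_t)^2$ over real polynomials $\Psi$ of degree at most $p$ with $\Psi(0)=1$. We replace it by $1$ if it is not unique or if $\|\hat\Phi\|_\infty>\ell$.

Let $\mathcal S$ be the class of real functions
$$\psi(v)=\sum_{|j|\le\ell^2}\vartheta_je^{\mathrm ijv/\ell},\qquad\sum_j|\vartheta_j|\le\ell.$$
This class is translation invariant, and its members satisfy $|\psi'|\le\ell^2$ and $|\psi''|\le\ell^3$. Let $\hat\psi\in\mathcal S$ minimize
$$\frac1{n_0-p}\sum_{t=p+1}^{n_0}(\psi^2-2\psi')\big(\hat\Phi(B)\hat\varepsilon_t\big).\tag{3.2}$$
A bar over $y$, $\mathbf x$ or $\varepsilon$ denotes the average over $t\le n_0$. For $1\le t\le n$, put
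$$\varepsilon_t(\mathbf b)=y_t-\bar y-(\mathbf x_t-\bar{\mathbf x})^\top\mathbf b.$$

**The cells.** Take $M$ disjoint intervals of $L$ integers in $(n_0,n]$, called cells. Let $\mathbf X_j$ be the $L\times s$ matrix of regressors in the $j$-th cell. The cells are placed so as to minimize $|\sum_j\mathbf X_j|$. The *core* of a cell is obtained by deleting its first $m$ and last $m$ points.

**The statistics.** Consider a polynomial $\Psi$ of degree at most $p$, a function $\psi$ and a subspace $\mathcal K\subset\mathbb R^s$. With $t$ running through the $j$-th core, let $\mathbf W_j(\mathbf b)$ have the entries $\psi(\Psi(B)\varepsilon_t(\mathbf b))$. Let $\mathbf D_j$ have the rows $\mathbf d_t^\top=\Psi(B)\mathbf x_t^\top$.

Stack the centered matrices $\mathbf D_j-M^{-1}\sum_i\mathbf D_i$ into a matrix $\mathbf D$. Let the columns of $\mathbf C$ be an orthonormal basis of the orthogonal complement of $\mathbf D\mathcal K$ in $\mathbf D\mathbb R^s$. The blocks $\mathbf C_j$ of $\mathbf C$ satisfy $\sum_j\mathbf C_j=\mathbf 0$. For a permutation $\pi$ of $1,\dots,M$, define
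$$\mathbf S(\pi,\mathbf b)=\sum_{j=1}^M\mathbf C_{\pi(j)}^\top\mathbf W_j(\mathbf b),\qquad\kappa(\mathbf b)=\ell^3n^{-2}|\varepsilon(\mathbf b)|,$$
$$\mathcal P(\mathbf b)=\frac1{M!}\,\#\big\{\pi:\ |\mathbf S(\pi,\mathbf b)|\ge|\mathbf S(\mathrm{id},\mathbf b)|-2\kappa(\mathbf b)\big\}.$$
If $\mathbf C$ has no columns, put $\mathcal P=1$.

Let $\mathcal P_1$ correspond to $(\Psi,\psi,\mathcal K)=(\hat\Phi,\hat\psi,\mathcal L)$. Let $\mathcal P_2$ correspond to $\Psi=1$, $\psi(v)=v$ and $\mathcal K=\{\mathbf 0\}$. The first p-value provides efficiency, and the second excludes distant values of $\mathbf b$.

**The test rejects $\mathbf H_0$ if $\mathcal E$ occurs and, for every $\mathbf b\in\mathcal L$,**
$$\mathcal P_1(\mathbf b)\le\tau(1-1/\ell)\qquad\text{or}\qquad\mathcal P_2(\mathbf b)\le\tau/\ell.\tag{3.3}$$

The constants are chosen to simplify the proofs, and they require very large samples. We make no claim about the power in moderate samples.

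## 4. Finite-sample behavior of the test of $\mathbf H_0$

**Theorem 4.1.** *In the model (2.1)–(2.3), the test rejects a true $\mathbf H_0$ with probability at most $\tau$. This holds for all $n>p$, all $\varphi_1,\dots,\varphi_p$, and all distributions of the innovations and initial values.*

Affine hypotheses reduce to linear ones by a shift of the response. Inverting the test therefore gives exact confidence sets for any collection of slopes.

Call $\Phi$ *regular* if $\min_{|\zeta|=1}|\Phi(\zeta)|>\|\Phi\|_\infty/(10\ell)$. A regular polynomial may have zeros inside the circle. The theorem follows at once from (3.1), (3.3) and the next two lemmas.

**Lemma 4.2.** *If $\Phi$ is not regular, then $\Pr(\mathcal E)\le9(s+13)q/n$.*

**Proof.** Rescale $\Phi$ and the innovations so that $\|\Phi\|_\infty=1$. Let $|\Phi|$ attain its minimum on the circle at $\omega_0$ and its maximum at $\omega_1$. Put $k=q-p$ and, for $i=0,1$,
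$$a_i(\zeta)=\Big(\frac2{k+2}\Big)^{1/2}\sum_{j=0}^k\sin\frac{\pi(j+1)}{k+2}\,(\zeta/\omega_i)^j.$$
Then $\|a_i\|_2=1$ and $\|(\zeta-\omega_i)a_i\|_2=2\sin\frac{\pi}{2(k+2)}$. By (2.4),
$$\big|\,\|a_i\Phi\|_2-|\Phi(\omega_i)|\,\big|\le\frac{\pi p}{k+2}<\frac1{10\ell}.$$
Identify polynomials with their coefficient vectors, and put $\Delta_i=\inf_{\mathbf b}|\mathbf Z(\mathbf b)(a_i\Phi)|$. Then $\Delta_0\le\lambda_+/(5\ell)$ and $\Delta_1\ge0.9\lambda_-$. Consequently,
$$\mathcal E\subset\{\Delta_1>4\Delta_0\}.\tag{4.1}$$

The $h'=h-p$ variables $w_t=u_t-u_{t+h}$, $p<t\le h$, are i.i.d. and symmetric. Let $T_i$ be the matrix of the map $w\mapsto(a_i(B)w_t)_{q<t\le h}$. The vector $\mathbf Z(\mathbf b)(a_i\Phi)$ equals $T_iw$ plus a nonrandom linear function of $\boldsymbol\beta-\mathbf b$. Hence
$$\Delta_1^2\le|T_1w|^2,\qquad\Delta_0^2\ge|T_0w|^2-|PT_0w|^2,$$
where $P$ is a nonrandom orthogonal projection of complex rank at most $s$.

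Condition on the unordered values $|w_t|$. If all of them vanish, (4.1) excludes $\mathcal E$. Otherwise normalize them to $|w|=1$. Their order is uniformly random, and their signs are independent and symmetric. In particular,
$$Ew_t^2=\frac1{h'},\qquad Ew_t^2w_r^2\le\frac1{h'(h'-1)}\quad(t\ne r).$$
The entries of $T_i^*T_i$ have modulus at most one and vanish at distance greater than $k$ from the diagonal. All but at most $2k$ diagonal entries equal one. Separating the diagonal and off-diagonal terms, we get
$$|T_iw|^2=1-V_i+O_i,\qquad V_i\ge0,\qquad EV_i\le\frac{2k}{h'},\qquad EO_i^2\le\frac{4k}{h'-1}.$$
Also $E|PT_0w|^2\le s\|a_0\|_\infty^2/h'\le s(k+1)/h'$.

Suppose that $|O_0|,|O_1|\le1/2$ and $V_0+|PT_0w|^2\le1/3$. Then $\Delta_1^2\le3/2$ and $\Delta_0^2\ge1/6$, so (4.1) excludes $\mathcal E$. By the Chebyshev and Markov inequalities, the remaining event has probability at most $(38+3s)q/(h'-1)$. Finally, (3.1) implies $h'-1\ge n/3$. ∎

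**Lemma 4.3.** *If $\Phi$ is regular and $\boldsymbol\beta$ is the true slope, then $\Pr\{\mathcal P_i(\boldsymbol\beta)\le\alpha\}\le\alpha$ for $i=1,2$ and all $\alpha\in(0,1)$.*

**Proof.** Define the Laurent polynomials
$$R(\zeta)=1-\frac{\Phi(\zeta)\Phi(\zeta^{-1})}{\|\Phi\|_\infty^2},\qquad G(\zeta)=\frac{\Phi(\zeta^{-1})}{\|\Phi\|_\infty^2}\sum_{j=0}^{N-1}R(\zeta)^j.$$
The exponents of $G$ lie in $[-Np,Np]$, and
$$1=G\Phi+R^N,\qquad\|R^N\|_\infty\le\Big(1-\frac1{100\ell^2}\Big)^N\le n^{-2}.\tag{4.2}$$
We have $\varepsilon_t(\boldsymbol\beta)=\varepsilon_t-\bar\varepsilon$. For $m<t\le n-Np$, put
$$\varepsilon_t^\circ=G(B)\big(u_t-\Phi(1)\bar\varepsilon\big).$$
Apply (4.2) to $\varepsilon(\boldsymbol\beta)$, extended by zeros. On this range of $t$ we obtain, for every realization,
$$|\varepsilon(\boldsymbol\beta)-\varepsilon^\circ|\le n^{-2}|\varepsilon(\boldsymbol\beta)|.$$

Define $\mathbf W_j^\circ$ and $\mathbf S^\circ(\pi)$ with $\varepsilon^\circ$ in place of $\varepsilon(\boldsymbol\beta)$. For both statistics, $\sup|\psi'|\,\|\Psi\|_\infty\le\ell^3$ and $\mathbf C$ has orthonormal columns. Hence $|\mathbf S(\pi,\boldsymbol\beta)-\mathbf S^\circ(\pi)|\le\kappa(\boldsymbol\beta)$ for all $\pi$, and so
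$$\mathcal P(\boldsymbol\beta)\ge\frac1{M!}\,\#\{\pi:|\mathbf S^\circ(\pi)|\ge|\mathbf S^\circ(\mathrm{id})|\}.\tag{4.3}$$

Condition on $\varepsilon_1,\dots,\varepsilon_{n_0}$. This fixes $\Psi$, $\psi$, $\mathbf C$ and $\bar\varepsilon$. Each $\mathbf W_j^\circ$ is then the same function of the innovations in its own cell. These vectors are therefore conditionally i.i.d., and the right side of (4.3) is an ordinary permutation p-value. ∎

## 5. Asymptotic behavior of the test of $\mathbf H_0$

**Theorem 5.1.** *Assume (F) and (P). Then*
$$\sup\big|\Pr(\text{the test rejects }\mathbf H_0)-\Pi(\eta^2(\boldsymbol\beta))\big|\to0.$$
*The supremum is over all $\beta_0\in\mathbb R$ and $\boldsymbol\beta\in\mathbb R^s$, all errors satisfying (AR), and all designs satisfying (2.3) and (X).*

Thus the test has Pitman efficiency one relative to the optimal test with known $\Phi$ and $f$. It is also consistent against every sequence of alternatives with $\eta^2\to\infty$.

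It suffices to argue along an arbitrary sequence of parameters and designs. Constants $C$ depend only on $s$, $K$ and $f$. We call a quantity *negligible* if its product with every fixed power of $\ell$ tends to zero in probability. Put
$$\rho_n=(q\log n/n)^{1/2}+n^{-1/13}.$$
By (P), $\ell\to\infty$ and $\rho_n\log n$ is negligible. Also $n/n_0\le C\ell$, and $\Phi$ is regular for large $n$.

Write $1/\Phi=\sum_{j\ge0}\theta_j\zeta^j$. By (4.2),
$$\sum_{j>Np}\theta_j^2\le\|1/\Phi-G\|_2^2\le K^2n^{-4}.\tag{5.1}$$
Let $\tilde u_t$ be $u_t1\{|u_t|\le n^{1/3}\}$ minus its mean, and let $\tilde\varepsilon_t=\sum_j\theta_j\tilde u_{t-j}$. By (F), with probability tending to one, $u_t-\tilde u_t=O(n^{-1})$ for all $|t|\le n$. Together with (5.1), this gives
$$\sum_{t=1}^n(\varepsilon_t-\tilde\varepsilon_t)^2=o_p(1).\tag{5.2}$$

We use Talagrand's (1996) inequality in the following form; see also Massart (2000). Let $Y$ be an $L^2$-convergent sum of independent centered Euclidean vectors of norm at most $U$. Let $V=\sup_{|e|=1}E\langle e,Y\rangle^2$. Then, with an absolute constant $C$,
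$$\Pr\Big\{\big||Y|-E|Y|\big|>C\big(\sqrt{(V+UE|Y|)x}+Ux\big)\Big\}\le Ce^{-x},\qquad x>0.\tag{5.3}$$

**Lemma 5.2.** *Let $\tilde\varepsilon^{(0)},\dots,\tilde\varepsilon^{(s)}$ be independent copies of $\tilde\varepsilon$. For a unit vector $(\alpha,\alpha')\in\mathbb R^{2s+2}$ and a sequence $e$ with $|e|^2\le\log n$, put*
$$v_t=\sum_{i=0}^s\big(\alpha_i\tilde\varepsilon^{(i)}_t+\alpha_i'\tilde\varepsilon^{(i)}_{t+h}\big)+e_t,\qquad J_I(\zeta)=\Big|\sum_{t\in I}v_t\zeta^t\Big|^2.$$
*For large $n$, with probability at least $1-n^{-2(s+1)}$,*
$$\Big|\int T\,(J_I-|I|g)\Big|\le Cn\rho_n\int|T|.\tag{5.4}$$
*This holds simultaneously for all $\alpha,\alpha',e$, all intervals $I\subset[1,h]$, and all trigonometric polynomials $T$ of degree at most $k_0=2(s+1)q$.*

**Proof.** Let $F_k$ be the Fejér kernel, with coefficients $(1-|j|/k)_+$. Convolution with $2F_{2k_0}-F_{k_0}$ preserves $T$. It is therefore enough to prove
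$$\|F_k*(J_I-|I|g)\|_\infty\le Cn\rho_n,\qquad k\in\{k_0,2k_0\}.\tag{5.5}$$

First let $e=0$. The spectral density of $v$ is $(1+O(n^{-2/3}))\,gw$, where $w=1+c(\zeta^h+\zeta^{-h})$ and $|c|\le1/2$. The function $EJ_I$ is its convolution with $|I|F_{|I|}$. We have $F_{|I|}*w=1$, together with
$$|g(\zeta)-g(\omega)|\le Cp|\zeta-\omega|,\qquad|I|F_{|I|}(\zeta)\le\min\{n^2,4|1-\zeta|^{-2}\}.$$
It follows that $\|EJ_I-|I|g\|_\infty\le C(p\log n+n^{1/3})\le Cn\rho_n$.

Next, $(F_k*J_I)(\omega)=|Y|^2$, where
$$Y=a(B)(v1_I),\qquad a(\zeta)=k^{-1/2}\sum_{j=0}^{k-1}(\zeta/\omega)^j.$$
The vector $Y$ is linear in the independent variables $\tilde u_r^{(i)}$. By the $L^1$ bound for the Dirichlet kernel, any sum of at most $n$ consecutive terms of the Fourier series of $1/\Phi$ is bounded by $C\log n$. Since $\|a\|_2=1$, every coefficient vector of $Y$ has norm at most $C\log n$. Thus (5.3) applies with
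$$U\le Cn^{1/3}\log n,\qquad V\le C\|a\|_\infty^2=Ck,\qquad E|Y|\le C\sqrt n.$$
With probability at least $1-n^{-A}$, for any fixed $A$, it gives
$$\big||Y|-E|Y|\big|\le C_A\big(\sqrt{k\log n}+n^{5/12}\log n\big).$$
Integrating (5.3) also gives $\operatorname{Var}|Y|\le Cn\rho_n^2$. Hence $\big||Y|^2-E|Y|^2\big|\le C_An\rho_n$ on the same event.

The function $F_k*(J_I-EJ_I)$ is a trigonometric polynomial of degree below $k$ in $\omega$, and a quadratic form in $(\alpha,\alpha')$. Its supremum is therefore controlled, up to a constant factor, by $O(k)$ values of $\omega$ and a fixed finite net of unit vectors. A union bound over these and over the intervals proves (5.5) for $e=0$.

Adding $e$ changes $|Y|$ by at most $\sqrt{k\log n}$, which preserves (5.5). ∎

The next lemma needs a lower bound for a singular value that is uniform over regression shifts of arbitrary size. We obtain it by cancelling the shifts among $s+1$ independent copies.

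**Lemma 5.3.** $\Pr(\mathcal E)\to1$.

**Proof.** By (5.2), replacing $\varepsilon$ by $\tilde\varepsilon$ changes $\lambda_\pm$ by $o_p(\sqrt q)$. We make this replacement. Taking $\mathbf b=\boldsymbol\beta$ and $T=|a|^2$ in (5.4) shows that $\lambda_+\le C\sqrt n$ with probability tending to one. It remains to show that $\Pr(\lambda_-<\epsilon\sqrt n)\to0$ for some constant $\epsilon>0$.

Write $|v|_{(k)}^2=\sum_{t=k+1}^h|v_t|^2$. For a polynomial $a$ of degree at most $k_0$,
$$|a(B)v|_{(k_0)}^2\ge\int|a|^2\big(J_{[1,h]}-J_{[1,k_0]}-J_{(h-k_0,h]}\big).$$
On the event of Lemma 5.2, this implies, with a constant $c_0>0$,
$$|a(B)v|_{(k_0)}^2\ge c_0n\|a\|_2^2.\tag{5.6}$$

Suppose that $\lambda_-<\epsilon\sqrt n$. Then $|a(B)z(\mathbf b)|_{(q)}^2<\epsilon^2n$ for some $\mathbf b$ and some $a$ of degree at most $q$ with $\|a\|_2=1$. Let $d_\omega(\zeta)=q^{-1}\sum_{j=0}^{q-1}(\zeta/\omega)^j$. By orthogonality,
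$$\int|(d_\omega a)(B)z(\mathbf b)|_{(2q)}^2\,d\omega<\frac{\epsilon^2n}q=\frac{\epsilon^2n}q\int|a(\omega)|^2d\omega.$$
Choose $\omega$ at which the same strict inequality holds for the integrands. Since $\|d_\omega a\|_\infty\ge|a(\omega)|$, the polynomial $A=d_\omega a/\|d_\omega a\|_\infty$ satisfies
$$\deg A\le2q,\qquad\|A\|_\infty=1,\qquad|A(B)z(\mathbf b)|_{(2q)}^2\le\epsilon^2n/q.\tag{5.7}$$
By (2.4), $|A(\omega_j)|\ge1/2$ at one of the roots of unity $\omega_j$ of order $13q$. Let $\mathcal H_j$ be the event that some pair $(A,\mathbf b)$ satisfies (5.7) and $|A(\omega_j)|\ge1/2$.

Suppose that $\mathcal H_j$ occurs for all $s+1$ independent copies, with pairs $(A_i,\mathbf b_i)$. Choose $\alpha\in\mathbb R^{s+1}$ with $|\alpha|^2=1/2$ and $\sum_i\alpha_i(\boldsymbol\beta-\mathbf b_i)=\mathbf 0$. The regressors cancel in $v=\sum_i\alpha_iz^{(i)}(\mathbf b_i)$, which has the form considered in Lemma 5.2.

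The product $a=A_0\cdots A_s$ has degree at most $k_0$. Its factors commute as filters and have sup norm one, so
$$|a(B)v|_{(k_0)}^2\le\frac{(s+1)\epsilon^2n}q,\qquad\|a\|_2^2\ge\frac{|a(\omega_j)|^2}{k_0+1}\ge\frac{4^{-s-1}}{(2s+3)q}.$$
For a sufficiently small constant $\epsilon$, this contradicts (5.6). Hence $\Pr(\mathcal H_j)^{s+1}\le n^{-2(s+1)}$, and $\Pr(\lambda_-<\epsilon\sqrt n)\le13q/n^2$. ∎

**Lemma 5.4.** *The error $\|\hat\Phi-\Phi\|_\infty$ is negligible, and $\int(\hat\psi-\psi_f)^2f=o_p(1)$.*

**Proof.** On the training sample, $E|\hat\varepsilon-\varepsilon|^2\le(s+1)\|g\|_\infty$. By (5.2), with probability tending to one, (5.4) therefore applies to $J=|\sum_t\hat\varepsilon_t\zeta^t|^2$, with $|I|=n_0$. In particular, $J\not\equiv0$ and the Yule–Walker polynomial is unique.

Put $\Phi^*(\zeta)=\zeta^p\Phi(1/\zeta)$, and consider the Christoffel–Darboux kernel
$$k_\omega(\zeta)=\frac{\Phi(\zeta)\overline{\Phi(\omega)}-\Phi^*(\zeta)\overline{\Phi^*(\omega)}}{1-\zeta\bar\omega}.$$
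It is a polynomial of degree below $p$. For every polynomial $a$ of degree below $p$,
$$\int a\,\overline{k_\omega}\,g=\sigma^2a(\omega).$$
Indeed, for $|\omega|<1$, the first term of the kernel gives the right side by Cauchy's formula. The second gives an integrand with only negative frequencies. The case $|\omega|=1$ follows by continuity. In that case (2.4) gives $|k_\omega(\zeta)|\le C\min\{p,|\zeta-\omega|^{-1}\}$, whence $\int|k_\omega|\le C\log n$.

The population and sample normal equations give $\int\Phi\,\overline{\zeta k_\omega}\,g=0$ and $\int\hat\Phi\,\overline{\zeta k_\omega}\,J=0$. Taking $a=(\hat\Phi-\Phi)/\zeta$, we obtain
$$\sigma^2|\hat\Phi(\omega)-\Phi(\omega)|=\Big|\int\hat\Phi\,\overline{\zeta k_\omega}\,(g-J/n_0)\Big|\le C\ell\rho_n\log n\,\|\hat\Phi\|_\infty.$$
Since $\|\hat\Phi\|_\infty\le K+\|\hat\Phi-\Phi\|_\infty$, the error is negligible. In particular, the probability that $\hat\Phi$ is replaced by $1$ tends to zero.

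It follows that the root mean square of $\hat\Phi(B)\hat\varepsilon_t-u_t$ over $p<t\le n_0$ is negligible. For $\psi\in\mathcal S$, the function $\psi^2-2\psi'$ has Lipschitz constant at most $4\ell^3$. It is a combination of $4\ell^2+1$ fixed exponentials, with absolute coefficient sum at most $3\ell^2$. Apply Chebyshev's inequality to each exponential. Then, uniformly over $\mathcal S$, the criterion (3.2) differs by $o_p(1)$ from
$$\int(\psi^2-2\psi')f=\int(\psi-\psi_f)^2f-\mathcal I.$$

By uniqueness of Fourier transforms, finite trigonometric sums are dense in $L^2(f)$. Rounding their frequencies to multiples of $1/\ell$ shows that $\inf_{\psi\in\mathcal S}\int(\psi-\psi_f)^2f\to0$. This proves the second assertion. ∎

The following bound does not depend on the number of lags. It is what allows nonlinear scores when $p$ exceeds $\sqrt n$.

**Lemma 5.5.** *Let $\gamma(\zeta)=\sum_{j\ge1}\gamma_j\zeta^j$ have real coefficients, and let $v_t=\gamma(B)u_t$. Suppose that $\ell\|\gamma\|_\infty$ is below a sufficiently small constant. Then, for all $\psi\in\mathcal S$ and $c\in\mathbb R^n$,*
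$$\operatorname{Var}\sum_tc_t\{\psi(u_t+v_t)-\psi(u_t)\}\le C\ell^4\|\gamma\|_\infty^2|c|^2.$$

**Proof.** Fix $|\lambda|\le\ell$, and put $\epsilon=\ell\|\gamma\|_\infty$ and $X_t=e^{\mathrm i\lambda v_t}$. Let $V<\infty$ be the supremum of $\operatorname{Var}\sum_{t=1}^nc_tX_t$ over complex unit vectors $c$. Let $\chi$ be the characteristic function of $u_t$, and let $E_r$ integrate out $u_r$ alone. Then
$$X_t-E_rX_t=\mu_{t-r}(u_r)\,E_rX_t,\qquad\mu_j(u)=\frac{e^{\mathrm i\lambda\gamma_ju}}{\chi(\lambda\gamma_j)}-1,$$
with $\mu_j=0$ for $j\le0$. We have $\mu_j(u)=\mathrm i\lambda\gamma_ju+O(\lambda^2\gamma_j^2(1+u^2))$ and $\sum_j\gamma_j^2\le\|\gamma\|_\infty^2$. Therefore
$$\Big\|\sum_j\mu_j(u)\zeta^j\Big\|_\infty\le C\epsilon(1+u^2).\tag{5.8}$$

The variables $E_rX_t$ are independent of $u_r$ and have a common mean of modulus at most one. Also, $E_r$ does not increase variances. For $|c|=1$, the Efron–Stein inequality thus gives
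$$\begin{aligned}\operatorname{Var}\sum_tc_tX_t&\le\sum_rE\Big|\sum_tc_t(X_t-E_rX_t)\Big|^2\\&\le\int\sum_r\Big\{\Big|\sum_tc_t\mu_{t-r}(u)\Big|^2+V\sum_t|c_t\mu_{t-r}(u)|^2\Big\}f(u)\,du.\end{aligned}$$
By (5.8) and (F), $V\le C\epsilon^2(1+V)$. Hence $V\le C\epsilon^2$ for small $\epsilon$.

Finally,
$$e^{\mathrm i\lambda(u_t+v_t)}-e^{\mathrm i\lambda u_t}=(e^{\mathrm i\lambda u_t}-\chi(\lambda))(X_t-1)+\chi(\lambda)(X_t-1).$$
The first term is a martingale difference with variance at most $\sigma^2\epsilon^2$. The second is controlled by $V$. Summing over the frequencies of $\psi$ by Minkowski's inequality completes the proof. ∎

**Lemma 5.6.** *For the first statistic, $\mathbf D^\top\mathbf D=\mathbf Q+o_p(1)$, and the largest row norms of the matrices $\mathbf D_j$ and $\mathbf C$ are negligible. For the second, $\mathbf D^\top\mathbf D\to\mathbf I_s$.*

**Proof.** We compare the chosen cells with a random placement. For $i=1,\dots,\ell$, place $\ell$ adjacent cells starting at $in_0+O_i$, where the $O_i$ are independent and uniform on $\{1,\dots,L\}$.

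Each row of $E\sum_j\mathbf X_j$ equals $L^{-1}\sum_{t\in T}\mathbf x_t^\top$ for a set $T\subset[1,n]$ of $ML$ indices. Passing to the complement of $T$ by (2.3), we bound its squared norm by $s(n-ML)/L^2$. By independence and the Cauchy–Schwarz inequality, the variances of all entries of $\sum_j\mathbf X_j$ add up to at most $\ell s$. The minimizing placement therefore satisfies
$$\frac1M\Big|\sum_j\mathbf X_j\Big|^2\le\frac{s(n-ML)}{ML}+\frac s\ell\to0.$$

For $\|\Psi\|_\infty\le2K$, it follows that $M^{-1}|\sum_j\mathbf D_j|^2\to0$. Only $o(n)$ indices in $[1,n]$ lie within distance $p$ of the complement of the cores. By (2.5), uniformly in such $\Psi$,
$$\mathbf D^\top\mathbf D=\sum_{t\in\mathbb Z}\mathbf d_t\mathbf d_t^\top+o(1),\qquad\max_t|\mathbf d_t|\le C(p/n)^{1/4}.$$
Lemma 5.4 now gives the assertions about $\mathbf D$. The matrix $\mathbf C$ equals $\mathbf D$ times a matrix of norm $O_p(1)$, so its rows are negligible too. ∎

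**Proof of Theorem 5.1.** Write $\boldsymbol\delta=\boldsymbol\beta-\mathbf b$, $r_n=\ell^{3/4}$ and $\mathbf A(\pi)=\sum_j\mathbf C_{\pi(j)}^\top\mathbf D_j$. Let $E_\pi$ denote the average over permutations.

If an array $(a_{ij})$ has zero column sums, the variance formula for a permutation sum gives
$$E_\pi\Big(\sum_ja_{\pi(j)j}\Big)^2\le\frac1{M-1}\sum_{i,j}a_{ij}^2.$$
Hence, for both statistics and every fixed $\pi'$,
$$E_\pi|\mathbf A(\pi)|^2=O_p(\ell^{-2}),\qquad E_\pi\Big|\sum_j\mathbf C_{\pi(j)}^\top\mathbf C_{\pi'(j)}\Big|^2\le C\ell^{-2}.\tag{5.9}$$
Also $\mathbf A(\mathrm{id})=\mathbf C^\top\mathbf D$. Since $|\varepsilon(\mathbf b)|\le(1+\sqrt{n/n_0})(|\varepsilon|+|\boldsymbol\delta|)$, we have, uniformly in $\mathbf b$,
$$\kappa(\mathbf b)=o_p(1)(1+|\boldsymbol\delta|).\tag{5.10}$$

*(i) Distant values of $\mathbf b$.* The second statistic has the form $\mathbf S(\pi,\mathbf b)=\mathbf V(\pi)+\mathbf A(\pi)\boldsymbol\delta$. Here $E|\mathbf V(\pi)|^2\le s\|g\|_\infty$ for each $\pi$, and $|\mathbf A(\mathrm{id})\boldsymbol\delta|=|\mathbf D\boldsymbol\delta|$.

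By Lemma 5.6 and (5.10), with probability tending to one,
$$|\mathbf S(\mathrm{id},\mathbf b)|-2\kappa(\mathbf b)\ge|\boldsymbol\delta|/2\qquad\text{whenever }|\boldsymbol\delta|\ge r_n.$$
On this event, Markov's inequality gives
$$\sup_{|\boldsymbol\delta|\ge r_n}\mathcal P_2(\mathbf b)\le8r_n^{-2}E_\pi|\mathbf V(\pi)|^2+8E_\pi|\mathbf A(\pi)|^2=O_p(\ell^{-3/2}).$$
Thus all these $\mathbf b$ satisfy (3.3) with probability tending to one.

*(ii) Expansion of the first statistic.* Let $\pi$ be either the identity or a uniform random permutation independent of the data. Let $\mathbf c_t$ be the weight that $\mathbf S(\pi,\mathbf b)$ gives to time $t$. Sums over $t$ now run through the cores, and $\sum_t\mathbf c_t=\mathbf 0$.

Let $u'$ be obtained from $u$ by replacing the innovations up to time $n_0$ by independent copies. Put
$$\gamma=\hat\Phi/\Phi-1,\qquad v_t=\gamma(B)u_t',\qquad\psi=\hat\psi(\,\cdot-\hat\Phi(1)\bar\varepsilon),\qquad\tilde{\mathbf d}_t=\mathbf d_t-\hat\Phi(1)\bar{\mathbf x}.$$
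By (5.1), uniformly in $\mathbf b$,
$$\mathbf S(\pi,\mathbf b)=\sum_t\mathbf c_t\,\psi(u_t+v_t+\tilde{\mathbf d}_t^\top\boldsymbol\delta)+O_p(\ell^3n^{-3/2}).$$

We have $\bar\varepsilon=O_p(n_0^{-1/2})$ and $|\bar{\mathbf x}|^2\le s/n_0$. By Lemmas 5.4 and 5.6, both $\|\gamma\|_\infty$ and $\max_t|\tilde{\mathbf d}_t|$ are negligible, and $\sum_t|\tilde{\mathbf d}_t|^2=O_p(\ell)$. Moreover, $\psi\in\mathcal S$ and $\int(\psi-\psi_f)^2f=o_p(1)$. Integration by parts then gives
$$\hat{\mathcal I}:=\int\psi'f=\mathcal I+o_p(1).$$

Condition on the training sample and on $\pi$, which are independent of $u'$. For $|\boldsymbol\delta|\le r_n$,
$$\psi(u_t+v_t+\tilde{\mathbf d}_t^\top\boldsymbol\delta)=\psi(u_t+v_t)+\psi'(u_t)\tilde{\mathbf d}_t^\top\boldsymbol\delta+O\big(\ell^3r_n|\tilde{\mathbf d}_t|(|v_t|+r_n|\tilde{\mathbf d}_t|)\big).$$
Since $E|v_t|\le\sigma\|\gamma\|_\infty$, the remainders weighted by $|\mathbf c_t|$ have a negligible sum.

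The following three sums have conditional mean zero:
$$\sum_t\mathbf c_t\{\psi(u_t+v_t)-\psi(u_t)\},\qquad\sum_t\mathbf c_t\tilde{\mathbf d}_t^\top\{\psi'(u_t)-\hat{\mathcal I}\},\qquad\sum_t\mathbf c_t(\psi-\psi_f)(u_t).$$
For the first and third, this follows from stationarity and $\sum_t\mathbf c_t=\mathbf 0$. The first is negligible by Lemma 5.5. The second is negligible because its second moment is at most $s\ell^4\max_t|\tilde{\mathbf d}_t|^2$. The third is $o_p(1)$.

Hence, uniformly in $|\boldsymbol\delta|\le r_n$,
$$\mathbf S(\pi,\mathbf b)=\mathbf U(\pi)+\hat{\mathcal I}\mathbf A(\pi)\boldsymbol\delta+o_p(1),\qquad\mathbf U(\pi)=\sum_t\mathbf c_t\psi_f(u_t).\tag{5.11}$$

*(iii) The permutation distribution.* For random $\pi$, the middle term of (5.11) is uniformly $O_p(\ell^{-1/4})$, by (5.9).

Let $\pi,\pi'$ be independent uniform permutations. By Lemma 5.6, (5.9) and Lindeberg's theorem, $(\mathbf U(\pi),\mathbf U(\pi'))$ converges to a pair of independent $\mathcal N(\mathbf 0,\mathcal I\mathbf I_\nu)$ vectors. The permutation distribution function of $|\mathbf U(\pi)|^2/\mathcal I$ therefore has, at each point, a mean tending to the $\chi_\nu^2$ distribution function $H_\nu$ and a variance tending to zero. This is Hoeffding's (1952) argument. Since $H_\nu$ is continuous, the convergence in probability is uniform.

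For $\mathbf b\in\mathcal L$ we have $\mathbf A(\mathrm{id})\boldsymbol\delta=\mathbf C^\top\mathbf D\boldsymbol\beta$. By (5.10) and (5.11), uniformly over $\mathbf b\in\mathcal L$ with $|\boldsymbol\delta|\le r_n$,
$$\mathcal P_1(\mathbf b)=1-H_\nu(\mathcal T)+o_p(1),\qquad\mathcal T=|\mathbf U(\mathrm{id})+\hat{\mathcal I}\,\mathbf C^\top\mathbf D\boldsymbol\beta|^2/\mathcal I.\tag{5.12}$$
Given the training sample, $\mathbf U(\mathrm{id})$ is asymptotically $\mathcal N(\mathbf 0,\mathcal I\mathbf I_\nu)$. By Lemma 5.6,
$$\mathcal I|\mathbf C^\top\mathbf D\boldsymbol\beta|^2=\mathcal I\min_{\mathbf b\in\mathcal L}|\mathbf D(\boldsymbol\beta-\mathbf b)|^2=\eta^2(\boldsymbol\beta)(1+o_p(1)).$$

*(iv) The power.* Pass to a subsequence along which $\eta^2(\boldsymbol\beta)\to c\in[0,\infty]$. Then $\mathcal T$ converges to the noncentral $\chi_\nu^2(c)$ law, or to infinity if $c=\infty$. Lemma 5.3, step (i) and (5.12) show that the power is at least $\Pi(c)-o(1)$, where $\Pi(\infty)=1$.

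For the reverse inequality, let $c<\infty$ and let $\mathbf b_n$ attain the minimum defining $\eta^2(\boldsymbol\beta)$. Then $\boldsymbol\beta-\mathbf b_n$ is bounded. Lemma 4.3 and contiguity give $\Pr\{\mathcal P_2(\mathbf b_n)\le\tau/\ell\}\to0$. The power is therefore at most
$$\Pr\{\mathcal P_1(\mathbf b_n)\le\tau\}+o(1)=\Pi(c)+o(1).\qquad∎$$

## 6. Limits of the nuisance model

The last result is a contiguity argument of the kind familiar from the study of persistent errors; compare Pötscher (2002) and Müller (2014).

**Theorem 6.1.** *Let $s=1$, $\mathcal L=\{0\}$ and $\beta_0=0$. Let $x_t$ be the linear trend normalized by (2.3). Suppose that, under i.i.d. $\mathcal N(0,1)$ errors, the rejection probabilities of tests $\phi_n$ tend to $\Pi(\beta^2)$ for $\beta=0,\pm1$.*

*Then there is a sequence of stationary Gaussian error processes, with spectral densities between $1$ and $2$, under which $\liminf E\phi_n>\tau$ at $\beta=0$. These processes can be chosen*

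*(i) as AR($p$) processes satisfying (AR) with $K=2$, provided that $\liminf p/n>0$; or*

*(ii) as ARMA(1,1) processes.*

Hence Theorems 4.1 and 5.1 cannot both hold, for any test, when $p$ is proportional to $n$. We do not determine the exact threshold between $n/\log^3n$ and $n$. Part (ii) shows that the autoregressive form matters, and not only the number of nuisance parameters.

**Proof.** Let $P_0$ be the law of white Gaussian noise. Put $Z=\sum_tx_ty_t$ and $\phi^*=1\{|Z|>z\}$, where $z$ is the upper $\tau/2$ normal quantile. The equal mixture of the alternatives $\beta=\pm1$ has likelihood ratio $e^{-1/2}\cosh Z$. The assumption gives
$$E_0\big[|\phi^*-\phi_n|\,|\cosh Z-\cosh z|\big]=E_0\big[(\phi^*-\phi_n)(\cosh Z-\cosh z)\big]\to0.$$
Thus $\phi_n-\phi^*\to0$ in $P_0$-probability.

Add to the white noise an independent centered stationary Gaussian process $\xi$, with spectral density $r$. Suppose that, for large $n$,
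$$0\le r\le1,\qquad n\int r=O(1),\qquad\operatorname{Var}\sum_tx_t\xi_t\ge1/4.\tag{6.1}$$
Then $|\xi|^2=\sum_{t=1}^n\xi_t^2=O_p(1)$. Given $\xi$, an event $A$ has probability at most $P_0(A)^{1/2}e^{|\xi|^2/2}$, so the new law is contiguous to $P_0$. Under it, therefore, $E\phi_n-E\phi^*\to0$. But $Z$ is now centered normal with variance at least $5/4$, and hence $\liminf E\phi_n>\tau$.

It remains to choose $r$. Direct summation gives, uniformly in $0\le j\le n$,
$$\sum_tx_tx_{t+j}=1-3(j/n)+2(j/n)^3+o(1).$$
For large $n$, this is at least $0.7$ when $j\le n/10$.

(i) Put $k=\min\{p,\lfloor n/10\rfloor\}$ and $H=|k^{-1}\sum_{j=0}^{k-1}\zeta^j|^2$. Define $r$ by $1+r=(1-H/2)^{-1}$. Then $H/2\le r\le H\le1$ and $\int H=1/k$. The Fourier coefficients of $H$ are nonnegative, add up to one, and vanish beyond lag $k$. This proves (6.1).

By the Fejér–Riesz theorem, $1+r=\sigma^2/|\Phi|^2$, where $\Phi$ has degree at most $p$, has no zeros in the closed disc, and satisfies $\Phi(0)=1$. Here $\sigma^2=\exp\int\log(1+r)\in[1,2]$, so $1/2\le|\Phi|^2\le2$.

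(ii) Put $a=1-50/n$ and $r=(1-a)^2/|1-a\zeta|^2$. Then $1+r$ is an ARMA(1,1) spectral density. The Fourier coefficients of $r$ are $(1-a)a^{|j|}/(1+a)$. They add up to one, and their sum over $|j|>n/10$ tends to $e^{-5}$. Again (6.1) holds. ∎
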